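\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Time Rescaling for the Modes of\\ Convex Homogeneous Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Describing a nonlinear flow by a few modes is a basic task in signal processing and in model reduction. Cohen, Azencot, Lifshits and Gilboa showed that a time rescaling makes Dynamic Mode Decomposition exact for a homogeneous gradient flow that starts at a nonlinear eigenfunction. We determine how much any rescaling can achieve for arbitrary initial data. We consider gradient flows of convex, absolutely $p$-homogeneous functionals on $\R^M$. The error is uniform in time and relative to the initial condition, and we take the worst case over all dimensions and all flows of logarithmic spectral range at most $L$, where $L\ge1$. With their rescaling, the best error of $r$ modes with real exponents is of order $\min\{1,L/r\}$. With the best rescaling, which we construct, it is of order $r^{-1/2}\min\{1,L/r\}$, and no choice of time profiles for $r$ modes has a better worst case. Thus the possible improvement is a factor of order $\sqrt r$. To attain it, the rescaling must depend on $r$: for one planar flow, the errors with real exponents are not summable under any single rescaling. Orthogonality must also be given up: on another flow, orthogonal modes with monotone profiles have an error bounded below for every $r$ and every rescaling. Finally, for the discrete one-dimensional $p$-Laplacian, $1\le p<2$, we construct signals of length $O_p(r)$ on which any $r$ modes have error at least $c_pr^{-p-1/2}$.
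\end{abstract}

\section{Introduction}
Reducing an evolution to a few spatial structures is a goal shared by several fields. The structures are dynamic modes in fluid dynamics \cite{Schmid}, reduced bases in numerical analysis \cite{OR,HPU}, and nonlinear eigenfunctions in image processing \cite{BGMEC,CGp}. In each case the solution is replaced by a short sum $\sum_{j=1}^r a_j(t)\phi_j$. The value of the representation depends on how fast its error falls with $r$.

Gradient flows of homogeneous functionals are a difficult case for \emph{Dynamic Mode Decomposition} (DMD). The total variation flow and the $p$-Laplacian flow with $p<2$ stop in finite time, and exponentials do not. Cohen, Azencot, Lifshits and Gilboa \cite{CALG} quantified this mismatch as the \emph{DMD paradox} and addressed it by changing the time variable. After their \emph{homogeneity normalization}, a flow that starts at an eigenfunction is reproduced exactly by one mode. For general data they combine this rescaling with a symmetric DMD (S-DMD), which has a real spectrum and orthogonal modes. The result is their decomposition OrthoNS. They give no error bound in the general case.

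Related studies describe further exact representations. In \cite{BGMEC,BCCN}, conditions are given under which the flow of a one-homogeneous functional splits into eigenfunctions. Cohen, Berkov and Gilboa \cite{CBG} showed that the rescaled one-dimensional total variation flow has two modes between consecutive changes of its subgradient. These changes were identified in \cite{CBG,CGlatent} as an obstacle to a global reconstruction, but the error they cause was not estimated. In model reduction, such obstacles are measured by the Kolmogorov width \cite{OR,HPU}. For a curve of length $\ell$, the elementary bound on the width is $\ell/r$.

In this work we ask how many modes a convex homogeneous flow needs when the time variable may be chosen freely. We call a time rescaling a \emph{clock}. The answer involves one parameter, the spectral range $L$, which vanishes for an eigenfunction and is at most the logarithm of a condition number.

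\paragraph{Main contributions and structure of paper}
Errors are uniform in time and relative to the norm of the initial condition. Worst cases are taken over all dimensions and all convex homogeneous flows of spectral range at most $L$, where $L\ge1$.
\begin{enumerate}
\item For every such flow and every $r$, we construct a clock in which $r$ real exponentials have error $O(r^{-1/2}\min\{1,L/r\})$. In the worst case this cannot be improved, even with arbitrary time profiles (Theorems \ref{th:upper} and \ref{th:lower}).
\item In the clock of \cite{CALG}, the worst-case error of $r$ real exponentials is of order $\min\{1,L/r\}$, which is larger by the factor $\sqrt r$ (Theorem \ref{th:normal}).
\item There is a planar flow for which no single clock gives real exponentials an error $O(r^{-1-\eta})$ with $\eta>0$. In this sense the clock of \cite{CALG} has the best exponent among clocks independent of $r$ (Theorem \ref{th:fixed}).
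\item There is a flow on which orthogonal modes with monotone profiles, as in OrthoNS, have error at least $1/60$, for every clock and every number of modes (Theorem \ref{th:ortho}).
\item The discrete one-dimensional $p$-Laplacian flow, $1\le p<2$, can have $r$-mode error at least $c_pr^{-p-1/2}$ on $O_p(r)$ pixels. The heat flow on the same grid has nearly exponentially small error (Theorem \ref{th:plap}).
\end{enumerate}
All results concern the time-continuous flow. The upper bounds are attained by explicit expansions, and we do not claim that the standard DMD regression finds them. The lower bounds hold however the modes are computed.

Sec.~\ref{sec:pre} fixes the setting and recalls two tools from approximation theory. Sec.~\ref{sec:main} contains the general theory and Sec.~\ref{sec:res} treats the $p$-Laplacian. Open questions are listed in Sec.~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
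We work in $\R^M$ with the Euclidean norm $\norm\cdot$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. A subscript $p$ indicates dependence on $p$.

\subsection{Homogeneous flows}
Fix $p\ge1$. Let $R:\R^M\to[0,\infty)$ be convex, with $R(a\psi)=|a|^pR(\psi)$ for $a\in\R$. Its gradient flow is
\begin{equation}\label{eq:flow}
\psi_t=P(\psi)\in-\partial R(\psi),\qquad \psi(0)=f.
\end{equation}
The function $N=(pR)^{1/p}$ is a seminorm. The component of $f$ in its kernel does not move. We discard this component, and so assume that $N$ is a norm and $f\ne0$. Since $\partial R=N^{p-1}\partial N$, the flow \eqref{eq:flow} is a time change of
\begin{equation}\label{eq:u}
u_s\in-\partial N(u),\qquad u(0)=f.
\end{equation}
The orbit therefore depends only on $N$ and $f$. Every norm arises for every $p$, so the examples in Sec.~\ref{sec:main} apply to each $p\ge1$.

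We use the following facts from \cite[Ch.~III]{Brezis}. The solution of \eqref{eq:u} is unique and Lipschitz. At every $s$ it has a right derivative $-v(s)$, with $v(s)\in\partial N(u(s))$. The function $v$ is right continuous, $\norm v$ is nonincreasing, and the chain rule holds. Since $N$ is a norm, this gives
\begin{equation}\label{eq:basic}
\inp vu=N(u),\quad |\inp vx|\le N(x)\ \text{ for all }x,\quad
\frac{d}{ds}N(u)=-\norm v^2,\quad \frac d{ds}\norm u^2=-2N(u).
\end{equation}
As long as $u\neq0$, the speed $\norm v$ lies between the minimum and the maximum of $N$ on the unit sphere. Let $\kappa$ be the ratio of this maximum to this minimum. In particular, $u$ reaches zero at a finite time $T$.

\begin{definition}[Spectral range]
The spectral range of the flow is
\[
L(f)=\log\frac{\norm{v(0)}}{\lim_{s\uparrow T}\norm{v(s)}}\ \in[0,\log\kappa].
\]
The class $\mathcal F_L$ consists of all flows, in all dimensions, with $\norm f=1$ and $L(f)\le L$.
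\end{definition}
An eigenfunction, $P(f)=\lambda f$, decays along a ray with constant $v$, so $L(f)=0$. Multiplying $f$ by a positive number dilates the orbit and leaves $L(f)$ unchanged.

\subsection{Clocks and reconstruction errors}
A \emph{clock} is an increasing homeomorphism $\theta:[0,\infty)\to[0,T)$. It may depend on the flow. The homogeneity normalization of \cite{CALG} is the equation
\begin{equation}\label{eq:TRC}
\psi_\tau=-\frac{\inp{P(\psi)}{\psi}}{\norm{P(\psi)}^2}P(\psi)=-\frac{N(\psi)}{\norm v^2}\,v .
\end{equation}
By \eqref{eq:basic}, it corresponds to the clock $\theta_0$ defined by $N(u(\theta_0(\tau)))=N(f)e^{-\tau}$.

DMD can be regarded as exponential fitting \cite{AK}. We compare the best fit with a real spectrum to the best fit with unrestricted time profiles:
\begin{align*}
E_r(\theta)&=\inf_{\mu_j\in\R,\ \phi_j\in\R^M}\ \sup_{\tau\ge0}\Big\|u(\theta(\tau))-\sum_{j=1}^re^{\mu_j\tau}\phi_j\Big\|,\\
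d_r&=\inf_{\dim V\le r}\ \sup_{0\le s\le T}\dist(u(s),V).
\end{align*}
Here $V$ is a linear subspace, so $d_r$ is the Kolmogorov width of the orbit. Clearly $d_r\le E_r(\theta)\le\norm f$. The width also bounds from below the error of every real linear model of rank $r$, including those with a complex spectrum.

\subsection{Direct and inverse estimates}
The first tool is a kernel of Jackson type. The use of such kernels to preserve monotonicity goes back to Lorentz and Zeller \cite{LZ}.

\begin{lemma}[Smoothing kernel]\label{lem:kernel}
For each $r\ge1$ there is a random variable $\xi$, with positive density on $(-\pi,\pi)$ and values in that interval, such that:
\begin{enumerate}
\item $\Prob(|\xi|>h)\le C(rh)^{-5}$ for $h>0$. In particular, $\E|\xi|\le C/r$.
\item If $g$ is continuous, even and $2\pi$-periodic, then $\bar g(\alpha)=\E\,g(\alpha+\xi)$ is a polynomial of degree at most $r$ in $\cos\alpha$.
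\item If, in addition, $g$ is scalar and nondecreasing on $[0,\pi]$, then so is $\bar g$.
\end{enumerate}
\end{lemma}
A proof is included in Appendix \ref{app:kernel}. Suppose that $U:[0,1]\to\R^M$ satisfies $U(0)=0$ and $\norm{U(x)-U(x')}\le H|x-x'|^\beta$, with $0<\beta\le1$. Apply the lemma with $x=(1+\cos\alpha)/2$ and delete the constant term, which at most doubles the error. This gives Jackson's estimate: for suitable $\phi_j$,
\begin{equation}\label{eq:jackson}
\sup_{0\le x\le1}\Big\|U(x)-\sum_{j=1}^rx^j\phi_j\Big\|\le CHr^{-\beta}.
\end{equation}

The second tool is a theorem of Borwein and Erd\'elyi \cite{BE}. If $S(\tau)=\sum_{j=1}^ma_je^{\mu_j\tau}$ with real $a_j,\mu_j$, and $a<\tau<b$, then
\[
|S'(\tau)|\le\frac{2m-1}{\min\{\tau-a,b-\tau\}}\max_{[a,b]}|S|.
\]
Apply this to $S$ on $[0,2\tau]$, and then to $S'$ on $[\tau/2,3\tau/2]$. We get
\begin{equation}\label{eq:bern}
|S'(\tau)|\le\frac{2m}{\tau}\sup_{[0,\infty)}|S|,\qquad |S''(\tau)|\le\frac{16m^2}{\tau^2}\sup_{[0,\infty)}|S|.
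\end{equation}

\section{Time rescaling for general initial conditions}\label{sec:main}
We first show that a short arc of the orbit is nearly straight unless the speed drops on it. This leads to the optimal clock. We then examine, in turn, the clock $\theta_0$, clocks independent of $r$, and orthogonal modes.

\subsection{Geometry of the orbit}
Let $y(s)=\int_0^s\norm v$ be the arc length and let $\ell=y(T)$. Define $\gamma:[0,\ell]\to\R^M$ by $\gamma(y(s))=u(s)$. Regard $-\log\norm v$ as a nondecreasing function of $y$, and let $\rho$ be its Stieltjes measure on $(0,\ell)$. The total mass of $\rho$ is $L(f)$. We write $I^\circ$ for the interior of an interval $I$.

\begin{lemma}[Shape of the orbit]\label{lem:shape}
Let $\norm f=1$.
\begin{enumerate}
\item For $a\le b$, we have $\norm{u(a)-u(b)}^2\le2(\norm{u(a)}^2-\norm{u(b)}^2)$.
\item The length satisfies $\ell\le1+\sqrt{L(f)/2}$.
\item For each interval $I\subset[0,\ell]$ there is a vector $\nu$ such that
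\begin{equation}\label{eq:flat}
\int_I\norm{\gamma'-\nu}^2\,dy\le2|I|\,\rho(I^\circ).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. For $s\le b$, Eq.~\eqref{eq:basic} and $N(u(b))\le N(u(s))$ give
\[
-\frac d{ds}\norm{u(s)-u(b)}^2=2\inp{v(s)}{u(s)-u(b)}\le4N(u(s))=-2\frac d{ds}\norm{u(s)}^2.
\]
Integrate over $[a,b]$.

2. By \eqref{eq:basic} and integration by parts, $1=2\int_0^TN(u)\,ds=2\int_0^Ts\norm v^2ds$. Let $v_0$ and $v_1$ be the initial and the limiting final speed. The identity shows that $T\le1/v_1$. Splitting at $1/v_0$ and using the Cauchy--Schwarz inequality,
\[
\ell\le1+\Big(\int_0^Ts\norm v^2ds\Big)^{1/2}\Big(\int_{1/v_0}^{1/v_1}\frac{ds}s\Big)^{1/2}=1+\sqrt{L(f)/2}.
\]

3. Let $I=[y(a),y(b)]$ and $\nu=-v(a)/\norm{v(a)}$. The subgradient inequality at $u(a)$ reads
\[
\int_a^b\norm v^2ds=N(u(a))-N(u(b))\le\inp{v(a)}{u(a)-u(b)}=\int_a^b\inp{v(a)}{v}\,ds.
\]
Since $\gamma'=-v/\norm v$ and $dy=\norm v\,ds$, it follows that
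\[
\int_I\norm{\gamma'-\nu}^2dy=2\int_a^b\Big(\norm v-\frac{\inp{v(a)}v}{\norm{v(a)}}\Big)ds\le2\int_a^b\norm v\Big(1-\frac{\norm v}{\norm{v(a)}}\Big)ds.
\]
For $s<b$ the last bracket is at most $\log(\norm{v(a)}/\norm{v(s)})\le\rho(I^\circ)$.
\end{proof}

Part 1 is Bruck's argument for even functionals \cite{Bruck}. For quadratic functionals, a length bound of order $\sqrt{\log\kappa}$ appears in \cite{GBR}. Part 3 is an arc length version of the known estimate that gives the velocity of a convex flow half a derivative in the mean square sense; cf.~\cite{Savare}.

\subsection{The optimal clock}
Set
\[
\omega(r,L)=\min\big\{r^{-1/2},\ (L+\sqrt L)\,r^{-3/2}\big\}.
\]
Smoothing the orbit with Lemma \ref{lem:kernel} can move a point by about $\ell/r$. We shall arrange that this displacement is mostly along the orbit, where a change of clock absorbs it. Approximation after a free monotone substitution was introduced by Sendov \cite{Sendov}.

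\begin{theorem}[Reconstruction in the optimal clock]\label{th:upper}
For every $L\geq0$, every flow in $\mathcal F_L$ and every $r\ge1$, there are a clock $\theta$ and vectors $\phi_1,\dots,\phi_r$ such that
\[
\sup_{\tau\ge0}\Big\|u(\theta(\tau))-\sum_{j=1}^re^{-j\tau}\phi_j\Big\|\le C\,\omega(r,L).
\]
\end{theorem}
\begin{proof}
We may take $L=L(f)$. By Lemma \ref{lem:shape}(1), $u$ is a $\frac12$-H\"older function of $x=\norm u^2$, with constant $\sqrt2$. In the clock $x=e^{-\tau}$, Eq.~\eqref{eq:jackson} gives the error $Cr^{-1/2}$. By Lemma \ref{lem:shape}(2), it remains to find a clock with error $C\ell\sqrt L\,r^{-3/2}$.

Take $I=[0,\ell]$ in \eqref{eq:flat}. Any two values of $\gamma(y)-y\nu$ then differ by at most $\ell\sqrt{2L}$, so $\norm{\gamma(y)-(1-y/\ell)f}\le\ell\sqrt{2L}$. The single mode $e^{-\tau}f$, in the clock $1-y/\ell=e^{-\tau}$, thus settles the case $L=0$ and the case of bounded $r$. From now on $L>0$ and $r$ exceeds a large absolute constant.

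\emph{Step 1: extension.} Extend $\gamma$ to $[-\ell,2\ell]$ by $\gamma(-y)=2f-\gamma(y)$ and $\gamma(2\ell-y)=-\gamma(y)$ for $0\le y\le\ell$. Then $\gamma'$ is symmetric about $0$ and about $\ell$. Extend $\rho$ with the same symmetries, so that its mass is $3L$. An interval $I\subset[-\ell,2\ell]$ folds, at most three to one, onto an interval $I_*\subset[0,\ell]$ with $|I_*|\le|I|$ and $\rho(I_*^\circ)\le\rho(I^\circ)$. Hence \eqref{eq:flat} holds on $I$ with $6$ in place of $2$. By the Cauchy--Schwarz inequality, the function $w(y)=\gamma(y)-y\nu$, with $\nu$ depending on $I$, satisfies
\begin{equation}\label{eq:holder}
\norm{w(y)-w(y')}^2\le6|I|\,\rho(I^\circ)\,|y-y'|,\qquad y,y'\in I.
\end{equation}

\emph{Step 2: a preliminary parameter.} We give equal weight to arc length and to loss of speed. Define
\[
F(y)=\frac\pi6\Big(\frac{y+\ell}{\ell}+\frac{\rho((-\ell,y])}{L}\Big),\qquad g(\alpha)=\min\{y\in[-\ell,2\ell]:F(y)\ge\alpha\},\quad 0\le\alpha\le\pi.
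\]
The function $F$ is strictly increasing and right continuous. So $g$ is nondecreasing, with $g(0)=-\ell$ and $g(\pi)=2\ell$. If $a=g(\alpha)<b=g(\alpha')$, then $F(b^-)-F(a)\le\alpha'-\alpha$. In particular, $g$ is $2\ell$-Lipschitz. Extend it to an even $2\pi$-periodic function. For every compact interval $J\subset\R$, the interval $I=g(J)$ then satisfies
\begin{equation}\label{eq:budget}
|I|\le2\ell|J|,\qquad\rho(I^\circ)\le2L|J|.
\end{equation}

\emph{Step 3: smoothing the curve and the parameter together.} Fix $\alpha$ and let $Y=g(\alpha+\xi)$, with $\xi$ from Lemma \ref{lem:kernel}. Put $\bar g(\alpha)=\E Y$ and $Q(\alpha)=\E\gamma(Y)$. We claim that
\begin{equation}\label{eq:gap}
\norm{Q(\alpha)-\gamma(\bar g(\alpha))}\le C\ell\sqrt L\,r^{-3/2}.
\end{equation}
For $k\ge0$ let $A_k$ be the event $|\xi|\le2^k/r$, and let $A_{-1}=\emptyset$. Set
\[
m_k=\Prob(A_k),\quad \delta_k=m_k-m_{k-1},\quad y_k=\E[Y\mid A_k],\quad G_k=\E[\gamma(Y)1_{A_k}]-m_k\gamma(y_k).
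\]
We take $G_{-1}=0$ and omit terms with the factor $m_{-1}=0$. Lemma \ref{lem:kernel} gives $\delta_k\le C2^{-5k}$. For large $k$, the vector $G_k$ is the difference in \eqref{eq:gap}.

On $A_k$, the variable $Y$ lies in $I_k=g([\alpha-2^k/r,\alpha+2^k/r])$. The points $y_k$ and $y_{k-1}$ lie in $I_k$ as well. By the definition of the conditional means,
\begin{equation}\label{eq:means}
\E[(Y-y_k)1_{A_k\setminus A_{k-1}}]+m_{k-1}(y_{k-1}-y_k)=0,
\end{equation}
so $m_{k-1}|y_{k-1}-y_k|\le\delta_k|I_k|$. Let $w$ be the function in \eqref{eq:holder} for $I_k$. The linear part $y\nu$ cancels by \eqref{eq:means}, and therefore
\[
G_k-G_{k-1}=\E\big[(w(Y)-w(y_k))1_{A_k\setminus A_{k-1}}\big]+m_{k-1}\big(w(y_{k-1})-w(y_k)\big).
\]
Now \eqref{eq:holder}, $m_{k-1}\le\sqrt{m_{k-1}}$ and \eqref{eq:budget} yield
\[
\norm{G_k-G_{k-1}}\le(\delta_k+\sqrt{\delta_k})\,|I_k|\sqrt{6\rho(I_k^\circ)}\le C\,2^{-5k/2}\,\ell\sqrt L\,(2^k/r)^{3/2}.
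\]
Summing over $k$ proves \eqref{eq:gap}.

\emph{Step 4: the clock.} By Lemma \ref{lem:kernel}, $Q$ and $\bar g$ are polynomials of degree at most $r$ in $\cos\alpha$, and $\bar g$ is nondecreasing on $[0,\pi]$. Also $|\bar g-g|\le2\ell\,\E|\xi|<\ell$, since $r$ is large. Hence $\bar g(0)<0$ and $\bar g(\pi)>\ell$. Being analytic and nonconstant, $\bar g$ is strictly increasing, and it maps some interval $[\alpha_0,\alpha_1]\subset(0,\pi)$ onto $[0,\ell]$. Define $\alpha(\tau)\in[\alpha_0,\alpha_1)$ and the clock $\theta$ by
\[
e^{-\tau}=\frac{\cos\alpha(\tau)-\cos\alpha_1}{\cos\alpha_0-\cos\alpha_1},\qquad y(\theta(\tau))=\bar g(\alpha(\tau)).
\]
Then $Q(\alpha(\tau))=\sum_{j=0}^re^{-j\tau}\phi_j$, and \eqref{eq:gap} bounds its distance from $u(\theta(\tau))$. Since $\gamma(\ell)=0$, the same estimate bounds $\phi_0=Q(\alpha_1)$. Deleting $\phi_0$ completes the proof.
\end{proof}

\begin{remark}[The clock is blind]
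By \eqref{eq:basic}, $\frac{d}{dy}\log N(\gamma)=1/\inp{\gamma'}{\gamma}$ and $\norm v=-N(\gamma)/\inp{\gamma'}{\gamma}$ almost everywhere. So $\rho$, the clock and the modes are determined by the orbit as a curve. As with the blind rescaling of \cite{CALG}, neither the operator nor the original times are needed. The case $L=0$ recovers the exact one-mode representation for an eigenfunction.
\end{remark}

\subsection{A lower bound for all clocks and all profiles}
As in the width bounds for transport problems \cite{OR}, we extract many orthogonal vectors from differences of snapshots.

\begin{theorem}[Optimality]\label{th:lower}
For every $L>0$ and $r\ge1$ there is a flow in $\mathcal F_L$, in dimension $2r+1$, with $d_r\ge c\,\omega(r,L)$.
\end{theorem}
\begin{proof}
Let $n=2r$ and $q=e^h$, where $h,\beta\in(0,1]$ are chosen below. Take $f_i=\sqrt{\beta/n}$ for $i\le n$ and $f_{n+1}=1$. Then $1\le\norm f\le\sqrt2$, so normalizing $f$ affects only the constant. Let
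\[
N(x)=\sum_{i=1}^{n+1}\lambda_i|x_i|,\qquad\lambda_i=f_iq^{-i}.
\]
The flow is $u_i(s)=f_i(1-sq^{-i})^+$, and
\begin{equation}\label{eq:range}
e^{2L(f)}=\sum_{i=1}^{n+1}\lambda_i^2/\lambda_{n+1}^2\le1+\beta e^{2nh}.
\end{equation}
Fix $1\le j\le n$. Every coordinate except the $j$th is affine on $[q^{j-1},q^{j+1}]$. Hence, with $\mathbf e_j$ the $j$th coordinate vector,
\[
\frac{q\,u(q^{j-1})+u(q^{j+1})}{1+q}-u(q^j)=\sqrt{\beta/n}\,\tanh(h/2)\,\mathbf e_j .
\]
If the orbit is within distance $d$ of a subspace $V$, the left side is within $2d$ of $V$. If $\dim V\le r$, then $\sum_{j\le n}\dist(\mathbf e_j,V)^2\ge n-r=n/2$. It follows that
\[
d_r\ge\sqrt{\beta/(8n)}\,\tanh(h/2)\ge c\,h\sqrt{\beta/r}.
\]
For $L\le1$, choose $h=1/n$ and $\beta=2e^{-2}L$. The right side of \eqref{eq:range} is then $1+2L\le e^{2L}$. For $L>1$, choose $h=\min\{1,L/(2n)\}$ and $\beta=1$. It is then at most $1+e^L\le e^{2L}$. In both cases $L(f)\le L$ and $d_r\ge c\,\omega(r,L)$.
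\end{proof}

\subsection{The error of homogeneity normalization}
\begin{theorem}[Sharp error in the clock $\theta_0$]\label{th:normal}
For $L\ge1$ and $r\ge1$, the best approximation with real exponents satisfies
\[
\sup_{\mathcal F_L}E_r(\theta_0)\asymp\min\{1,L/r\}.
\]
For each $L$, a single planar flow attains the lower bound for all $r$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Write $\psi=u\circ\theta_0$. By \eqref{eq:TRC}, $\norm{\psi_\tau}=N(\psi)/\norm v$, which is at most $\norm\psi\le1$. It is also at most $e^{L-\tau}$, since $N(\psi)=N(f)e^{-\tau}$ and $N(f)\le\norm{v(0)}$. With $x=e^{-\tau/L}$ we get
\[
\norm{d\psi/dx}\le Le^{\tau/L}\min\{1,e^{L-\tau}\}\le eL.
\]
Eq.~\eqref{eq:jackson} gives $E_r(\theta_0)\le CL/r$, and $E_r(\theta_0)\le1$ is trivial.

\emph{Lower bound.} Let $\Lambda=\sqrt{e^{2L}-1}$ and
\begin{equation}\label{eq:noise}
N(x)=|x_1|+\Lambda|x_2|,\qquad f=(1,\Lambda^{-1/2}).
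\end{equation}
Again $1\le\norm f\le\sqrt2$. The flow is $u(s)=((1-s)^+,(\Lambda^{-1/2}-\Lambda s)^+)$, and $L(f)=L$. The second coordinate vanishes at $s_1=\Lambda^{-3/2}<1/4$. In the clock $\theta_0$ this happens at
\[
\tau_1=\log\frac{1+\sqrt\Lambda}{1-s_1}\ge\frac14\log(1+\Lambda^2)=\frac L2.
\]
The quantity $N(u(s))$ has slope $-e^{2L}$ before $s_1$ and $-1$ after it. So the first coordinate of $u\circ\theta_0$ is
\[
w(\tau)=(1-s_1)\cdot\begin{cases}1+e^{-2L}(e^{\tau_1-\tau}-1),&\tau\le\tau_1,\\ e^{\tau_1-\tau},&\tau\ge\tau_1.\end{cases}
\]
For $0<h\le1/4$ this gives
\begin{equation}\label{eq:kink}
2w(\tau_1)-w(\tau_1+h)-w(\tau_1-h)=(1-s_1)(1-e^{-h})(1-e^{h-2L})\ge h/2.
\end{equation}

By the upper bound, there are real exponential sums $S_m$, with $m$ terms, such that $|S_m-w|\le C_0L/m$ on $[0,\infty)$. Let $r\ge L$, and let $S$ be any such sum with $r$ terms and uniform error $\varepsilon$. We may assume that $\varepsilon\le C_0L/r$. With $2^k\le r<2^{k+1}$, write
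\[
S=S_1+\sum_{j=1}^k(S_{2^j}-S_{2^{j-1}})+(S-S_{2^k}).
\]
The summand at level $j$, for $0\le j\le k+1$, has at most $C2^j$ terms and is bounded by $CL2^{-j}$. By \eqref{eq:bern}, $|S''|\le C_1r/L$ on $[L/4,\infty)$, for an absolute constant $C_1\ge1$. Comparing with \eqref{eq:kink},
\[
h/2\le4\varepsilon+C_1h^2r/L.
\]
The choice $h=L/(4C_1r)$ gives $\varepsilon\ge h/16$. Thus $E_r(\theta_0)\ge cL/r$ for $r\ge L$. For $r<L$ we use $E_r\ge E_{\lceil L\rceil}$.
\end{proof}

\begin{corollary}[The square root gap]
For $L\ge1$ and $r\ge1$,
\[
\sup_{\mathcal F_L}d_r\ \asymp\ \sup_{\mathcal F_L}\,\inf_\theta E_r(\theta)\ \asymp\ \frac1{\sqrt r}\,\sup_{\mathcal F_L}E_r(\theta_0).
\]
For $\varepsilon$ below an absolute constant, the number of real exponentials needed for accuracy $\varepsilon$ throughout $\mathcal F_L$ is of order $L/\varepsilon$ in the clock $\theta_0$. In the best clock it is of order $\min\{\varepsilon^{-2},(L/\varepsilon)^{2/3}\}$.
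\end{corollary}

\subsection{Clocks independent of the number of modes}
The clock of Theorem \ref{th:upper} changes with $r$. With a real spectrum this is unavoidable, even if the clock is designed for one known flow.

\begin{theorem}[No single clock improves the exponent]\label{th:fixed}
There is a flow in $\R^2$ such that $\sum_{r\ge1}E_r(\theta)=\infty$ for every clock $\theta$.
\end{theorem}
\begin{proof}
We construct an orbit with a dense set of corners. Let $c_1,c_2,\dots$ enumerate the rationals in $(0,1)$, and take
\[
N(x)=2|x_1|+5|x_2|+\sum_{i\ge1}2^{-i}|x_2-c_ix_1|,\qquad f=(1,1).
\]
In the open positive quadrant,
\[
v=(2,5)+\sum_i2^{-i}\sigma_i\,(-c_i,1)\ \in[1,3]\times[4,6],
\]
where $\sigma_i\in[-1,1]$ is the sign of $u_2-c_iu_1$ whenever this number is nonzero. Hence $u_2$ reaches zero at a time $s_*\le1/4$. Until then $1/4\le u_1\le1$ and $u_2\le u_1$. The slope $m=u_2/u_1$ satisfies $m'=-(v_2-mv_1)/u_1\le-1$. It decreases continuously from $1$ to $0$, and passes each $c_i$ at a single time $s_i$. These times are dense in $(0,s_*)$.

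By dominated convergence, $v$ has one-sided limits $v^\pm$ at $s_i$, and $v^--v^+=2^{1-i}(-c_i,1)$. Both limits have positive coordinates, while their difference has coordinates of opposite signs. So they are not parallel.

Suppose that $\sum_rE_r(\theta)<\infty$. Since $E_r$ is nonincreasing, $\sum_k2^kE_{2^k}<\infty$. Choose sums $S_k$ with $2^k$ terms and error at most $E_{2^k}+4^{-k}$. By \eqref{eq:bern}, applied to each coordinate,
\[
\norm{S_{k+1}'(\tau)-S_k'(\tau)}\le C\,2^k(E_{2^k}+4^{-k})/\tau .
\]
The right side is summable in $k$, so $u\circ\theta$ is $C^1$ on $(0,\infty)$. Its derivative at $\theta^{-1}(s_i)$ is a multiple of $v^-$, by difference quotients from the left. It is also a multiple of $v^+$, and so it is zero. By density and continuity, the derivative vanishes on $(0,\theta^{-1}(s_*))$. This is impossible, since $u$ is not constant on $(0,s_*)$.
\end{proof}

\subsection{Orthogonal modes}
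The OrthoNS reconstruction of \cite{CALG} has orthogonal modes and the profiles $[(1+\lambda_j(2-p)t)^+]^{1/(2-p)}$. S-DMD with positive eigenvalues has orthogonal modes and real exponential profiles. In any clock, both are of the form
\begin{equation}\label{eq:ortho}
\hat u(s)=\sum_{j=1}^ra_j(s)\phi_j,\qquad\phi_j\text{ orthonormal},\quad a_j\text{ monotone}.
\end{equation}

\begin{theorem}[Error floor for orthogonal modes]\label{th:ortho}
Let $M\ge2$.
\begin{enumerate}
\item There is a flow in $\R^M$ such that every expansion \eqref{eq:ortho} has $\sup_{s<T}\norm{u(s)-\hat u(s)}\ge\norm f/60$.
\item For each $L\ge1$ there is a flow in $\R^M$, starting within $(e^{2L}-1)^{-1/4}$ of a unit eigenfunction, with the following property. In the clock $\theta_0$, every sum of real exponentials with orthogonal modes has uniform error at least $\frac12-CL^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
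Both flows are planar. We place them in $\R^M$ by adding $\sum_{k\ge3}|x_k|$ to the norm. The modes may use all $M$ coordinates.

1. Let $N(x)=\max\{|4x_2-x_1|,\,|x_1+2x_2|,\,|x_1|\}$ and $f=(3/2,4)$. Consider the polygon with vertices $f$, $(2,2)$, $(1,0)$, $0$. At the first three vertices, the three linear forms take the values
\[
(14.5,\ 9.5,\ 1.5),\qquad(6,\ 6,\ 2),\qquad(-1,\ 1,\ 1).
\]
The $k$th form equals $N$ at both ends of the $k$th edge, and hence along that edge. So $(-1,4)$, $(1,2)$ and $(1,0)$ are subgradients on the respective edges. Each edge points opposite to its subgradient. By uniqueness, the polygon is the orbit.

The first and last edges give the increments $A=(-1/2,2)$ and $B=(1,0)$, with $\inp AB=-1/2$. For an expansion \eqref{eq:ortho}, any two increments taken in the same time direction have a nonnegative inner product. If the error is $\varepsilon$, then each increment is perturbed by at most $2\varepsilon$, the last one being taken in the limit $s\uparrow T$. Therefore
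\[
0\le-\tfrac12+2\varepsilon(\norm A+\norm B)+4\varepsilon^2.
\]
Since $\norm A+\norm B<3.1$, we obtain $\varepsilon>0.075>\norm f/60$.

2. Take the flow \eqref{eq:noise}, for which $(1,0)$ is an eigenfunction. For a sum $\hat\psi=\sum e^{\mu_j\tau}\phi_j$ with orthogonal modes, $\norm{\hat\psi(\tau)}=(\sum e^{2\mu_j\tau}\norm{\phi_j}^2)^{1/2}$ is convex in $\tau$. Let $\varepsilon$ be its error, and compare the times $0$, $\tau_1$ and $\tau_1+\sqrt L$:
\[
1-s_1-\varepsilon\le\norm{\hat\psi(\tau_1)}\le\frac{\sqrt L}{\tau_1+\sqrt L}\norm f+e^{-\sqrt L}+\varepsilon .
\]
The claim follows from $\tau_1\ge L/2$ and $s_1=\Lambda^{-3/2}$.
\end{proof}

Part 2 shows that the exact reconstruction of an eigenfunction in \cite{CALG} is not stable uniformly in the functional. A very small perturbation can carry most of $R(f)$, and $\theta_0$ then spends a long time removing it. In the clock $u_1=e^{-\tau}$, one mode reproduces the same flow with error $\Lambda^{-1/2}$.

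\section{Results for the $p$-Laplacian flow}\label{sec:res}
The lower bounds above use norms chosen for the purpose. We now turn to the operator used in the experiments of \cite{CALG}. Consider signals on $M\ge2$ pixels, with Neumann boundary conditions and the energy
\[
J_p(\psi)=\frac1p\sum_{k=1}^{M-1}|\psi_{k+1}-\psi_k|^p.
\]

\begin{theorem}[Modes of the $p$-Laplacian flow]\label{th:plap}
Consider the gradient flow of $J_p$, started at a nonzero signal $f$ of mean zero, and let $r\ge1$.
\begin{enumerate}
\item For $1\le p\le2$ and every $f$, there is a clock with $E_r(\theta)\le C\log(2M)\,r^{-3/2}\norm f$.
\item For $p=2$ and every $f$, we have $d_r\le3e^{-cr/\log M}\norm f$.
\item For $1\le p<2$, there are $M\le C_pr$ and $f\in\R^M$ such that $d_r\ge c_p\,r^{-p-1/2}\norm f$.
\end{enumerate}
\end{theorem}
We prove the theorem in Appendix \ref{app:plap}. The mechanism in part 3 is that a difference of neighboring pixels, on reaching zero at a time $t_i$, develops a singularity of the form $|t-t_i|^p$. We arrange for order $r$ such events, at different pixels and equally spaced times. By parts 2 and 3, no time rescaling makes the flows with $p<2$ as compressible as the heat flow. For the total variation flow, $p=1$, parts 1 and 3 agree up to a logarithm.

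\section{Conclusion and future work}\label{sec:con}
We determined, up to absolute constants, the worst-case error of $r$ modes for convex homogeneous gradient flows of a given spectral range. Once the clock is chosen well, real exponentials are as good in the worst case as arbitrary time profiles. For $L\ge1$ and a real spectrum, homogeneity normalization loses a factor of order $\sqrt r$. Recovering this factor requires a clock that depends on $r$, and modes that are not orthogonal.

Three questions remain open. First, for $1<p<2$, Theorem \ref{th:plap} places the exponent of the $p$-Laplacian flow between $3/2$ and $p+1/2$, and does not determine it. Second, Theorems \ref{th:normal} and \ref{th:fixed} rely on the spectrum being real. Sparse trigonometric sums can resolve a corner faster than $1/r$ \cite{DT}, so we expect a different answer for complex spectra in a fixed clock. Third, it would be useful to attain the rate of Theorem \ref{th:upper} by a numerically stable regression on noisy snapshots.

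\bigskip
\noindent{\bf List of Symbols}

\medskip
\noindent\begin{tabular}{lp{0.74\textwidth}}
$R,\ P,\ N$ & The functional, its negative subgradient, and the norm $(pR)^{1/p}$\\
$u,\ -v,\ T$ & The flow of $N$, its velocity, and its extinction time\\
$L(f),\ \mathcal F_L$ & The spectral range, and the normalized flows of range at most $L$\\
$\gamma,\ \ell,\ \rho$ & The orbit in arc length, its length, and the measure $-d\log\norm v$\\
$\theta,\ \theta_0$ & A clock, and the clock of homogeneity normalization\\
$E_r(\theta),\ d_r$ & The best error of $r$ real exponentials, and the Kolmogorov width\\
$\omega(r,L)$ & The optimal rate $\min\{r^{-1/2},(L+\sqrt L)r^{-3/2}\}$
\end{tabular}

\appendix
\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}
Let $n=\lceil r/4\rceil$ and $D(y)=\sin(ny/2)/\sin(y/2)$. Let $\xi$ have the density
\[
K(x)=k_n\int_{|x|}^\pi D(y)^8\sin y\,dy,\qquad|x|\le\pi,
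\]
where $k_n$ is the normalizing constant. The function $D^2$ is a polynomial of degree $n-1$ in $\cos y$. So $K$ is a polynomial of degree $4n-3\le r$ in $\cos x$. Since $\bar g=K*g$ is even, part 2 follows.

For $0<y\le1/n$ we have $D(y)\ge2n/\pi$. Hence
\[
1=2k_n\int_0^\pi yD(y)^8\sin y\,dy\ge c\,k_nn^5.
\]
Since $|D(y)|\le\pi/y$, this gives $K(x)\le Cn^{-5}|x|^{-6}$, and part 1 follows.

For part 3, the oddness of $K'$ gives
\[
\bar g'(\alpha)=\int_0^\pi K'(x)\,[g(\alpha-x)-g(\alpha+x)]\,dx.
\]
Here $K'\le0$. The function $g$ is a nonincreasing function of the cosine, and $\cos(\alpha-x)\ge\cos(\alpha+x)$ for $\alpha,x\in[0,\pi]$. So the bracket is also nonpositive, and $\bar g'\ge0$. \qed

\section{Proof of Theorem \ref{th:plap}}\label{app:plap}
Write $z_k=\psi_{k+1}-\psi_k$, so that $N(\psi)=\norm z_p$.

\paragraph{Part 1.} For $\psi$ of mean zero,
\[
N(\psi)\le2M^{1/p-1/2}\norm\psi,\qquad\norm\psi\le\sqrt M\norm z_1\le M^{3/2-1/p}N(\psi).
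\]
Hence $\kappa\le2M$ on this subspace, and Theorem \ref{th:upper} applies with $L=\log(2M)$.

\paragraph{Part 2.} This is a standard argument. The flow is $e^{-tA}f$, with $A$ symmetric. The nonzero eigenvalues of $A$ have ratio at most $\kappa^2\le4M^2$, so they lie in $m\le C\log M$ disjoint bands $[a,2a)$. For $\lambda$ in such a band and $b=3a/2$,
\[
e^{-\lambda t}=\sum_{j\ge0}e^{-bt}\frac{(bt)^j}{j!}\Big(1-\frac\lambda b\Big)^j,\qquad\Big|1-\frac\lambda b\Big|\le\frac13.
\]
Keeping $k$ terms leaves an error of at most $3^{-k}$ for all $t\ge0$, and uses $k$ modes for the band. The bands are orthogonal, so $d_{km}\le3^{-k}\norm f$. Take $k=\lfloor r/m\rfloor$.

\paragraph{Part 3.} From here on all constants may depend on $p$, but not on $n$, $i$ or $r$.

\emph{Step 1: the signal.} Let $\chi(z)=|z|^{p-2}z$, which is the set-valued sign when $p=1$. The differences satisfy
\begin{equation}\label{eq:z}
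\dot z_k=\chi(z_{k+1})-2\chi(z_k)+\chi(z_{k-1}),\qquad1\le k<M,
\end{equation}
with the terms $\chi(z_0)$ and $\chi(z_M)$ omitted. Fix $0<t_*\le1/96$. If $p>1$, we also require $(24t_*)^{p-1}\le1/4$. Let $M=4n$, $h=t_*/(n+2)$ and $t_j=jh$.

Form $f$ from the $n$ blocks $(0,\,1,\,1-\eta_i,\,2)$, with $0\le\eta_i\le12t_*$, and subtract the mean. Then $\norm f\le\sqrt{6n}$. The initial differences follow the pattern $1,\,-\eta_i,\,1+\eta_i,\,-2$. Put $w_i=z_{4i-2}$.

As long as all $|z_k|\le3$, we have $|\dot z_k|\le12$. So on $[0,t_*]$ each difference moves by at most $12t_*\le1/8$. On this interval,
\begin{equation}\label{eq:box}
|w_i|\le24t_*,\qquad z_{4i-3},\,z_{4i-1}\in[3/4,5/4],\qquad z_{4i}\in[-3,-1]\quad(i<n).
\end{equation}

\emph{Step 2: prescribing the singularities.} We claim that the $\eta_i$ can be chosen so that, for $1\le i\le n$, $t\in[0,t_*]$ and $\sigma=t-t_i$,
\begin{equation}\label{eq:sing}
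w_i(t)=b_i\sigma-\frac2pb_i^{p-1}|\sigma|^p+O(|\sigma|^{p+\beta}),\qquad
|w_i'''(t)|\le C|\sigma|^{p-3}\quad(\sigma\ne0).
\end{equation}
Here $b_i\in[3/2,5/2]$, and $\beta>0$ depends only on $p$.

For $p=1$, take $\eta_i=4t_i$. Select $\chi(w_i)=-1$ before $t_i$ and $\chi(w_i)=1$ after it. This gives the solution $w_i=-4(t_i-t)^+=2\sigma-2|\sigma|$, which satisfies \eqref{eq:sing} with $b_i=2$.

Let $1<p<2$, and put $g_i=\chi(z_{4i-3})+\chi(z_{4i-1})$. By \eqref{eq:box}, $g_i\in[3/2,5/2]$ and
\begin{equation}\label{eq:w}
\dot w_i=g_i-2\chi(w_i)\in[1,3].
\end{equation}
The map $\eta\mapsto(w_i(t_i))_{i\le n}$ is continuous on the cube $[0,12t_*]^n$. Its $i$th component is positive on the face $\eta_i=0$ and negative on the face $\eta_i=12t_*$. By the Poincar\'e--Miranda theorem, the map has a zero, which we now fix. Then $|\sigma|\le|w_i|\le3|\sigma|$.

All the $z_k$ are $C^1$ with bounded derivatives, and $\chi$ is smooth away from zero. Thus $\dot g_i=O(1)$. In \eqref{eq:z} for $k=4i-3$ and $k=4i-1$, the only argument of $\chi$ near zero is $w_i$. Differentiating these two equations gives $\ddot g_i=O(|\sigma|^{p-2})$. Differentiating \eqref{eq:w} gives $\ddot w_i=O(|\sigma|^{p-2})$, and then
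\[
w_i'''=\ddot g_i-2\chi''(w_i)\dot w_i^2-2\chi'(w_i)\ddot w_i=O(|\sigma|^{p-3}+|\sigma|^{2p-4})=O(|\sigma|^{p-3}).
\]
Next let $b_i=g_i(t_i)$. From \eqref{eq:w}, $w_i=b_i\sigma+O(|\sigma|^p)$, and hence $\chi(w_i)=b_i^{p-1}\chi(\sigma)+O(|\sigma|^{2p-2})$. Substituting this in \eqref{eq:w} and integrating proves \eqref{eq:sing}, with $\beta=\min\{2-p,p-1\}$.

\emph{Step 3: third differences.} Define the $n\times n$ matrix
\[
B_{ij}=h^{-p}\big[w_i(t_{j+2})-3w_i(t_{j+1})+3w_i(t_j)-w_i(t_{j-1})\big].
\]
Then $|B_{ij}|\le C(1+|i-j|)^{p-3}$. For $|i-j|\le3$ this follows from the expansion in \eqref{eq:sing}, and otherwise from the bound on the third derivative. So the Frobenius norm of $B$ is at most $C_2\sqrt n$. On the diagonal,
\[
B_{ii}=\frac2pb_i^{p-1}(4-2^p)+O(h^\beta).
\]
Since $p<2$, there is $c_2>0$ such that $\tr B\ge c_2n$ for all large $n$.

Suppose that the orbit is within distance $d$ of a subspace $V$ with $\dim V\le r$. The linear map $\psi\mapsto(z_{4i-2})_{i\le n}$ has norm $\sqrt2$. Let $\Pi$ be the orthogonal projection onto the image of $V$ under this map. Each column of $(I-\Pi)B$ has norm at most $8\sqrt2\,dh^{-p}$. Consequently,
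\[
c_2n\le\tr(\Pi B)+\tr((I-\Pi)B)\le C_2\sqrt{rn}+8\sqrt2\,n\,d\,h^{-p}.
\]
Take $n=Kr$, with a sufficiently large integer $K$ depending only on $p$. The first term on the right is then at most $c_2n/2$, and so $d\ge ch^p$. Since $h\ge c/r$ and $\norm f\le C\sqrt r$, we conclude that $d_r\ge c_pr^{-p-1/2}\norm f$. \qed

\begin{thebibliography}{99}
\bibitem{Schmid} P. J. Schmid. Dynamic mode decomposition of numerical and experimental data. \emph{J. Fluid Mech.} 656:5--28, 2010.
\bibitem{OR} M. Ohlberger and S. Rave. Reduced basis methods: success, limitations and future challenges. \emph{Proceedings of ALGORITMY}, 1--12, 2016.
\bibitem{HPU} J. S. Hesthaven, B. Peherstorfer and B. Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.
\bibitem{BGMEC} M. Burger, G. Gilboa, M. Moeller, L. Eckardt and D. Cremers. Spectral decompositions using one-homogeneous functionals. \emph{SIAM J. Imaging Sci.} 9:1374--1408, 2016.
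\bibitem{CGp} I. Cohen and G. Gilboa. Introducing the $p$-Laplacian spectra. \emph{Signal Processing} 167:107281, 2020.
\bibitem{CALG} I. Cohen, O. Azencot, P. Lifshits and G. Gilboa. Modes of homogeneous gradient flows. arXiv:2007.01534, 2020.
\bibitem{BCCN} L. Bungert, M. Burger, A. Chambolle and M. Novaga. Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals. arXiv:1901.06979, 2019.
\bibitem{CBG} I. Cohen, T. Berkov and G. Gilboa. Total-variation -- fast gradient flow and relations to Koopman theory. arXiv:2105.10044, 2021.
\bibitem{CGlatent} I. Cohen and G. Gilboa. Latent modes of nonlinear flows -- a Koopman theory analysis. arXiv:2107.07456, 2021.
\bibitem{Brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{AK} T. Askham and J. N. Kutz. Variable projection methods for an optimized dynamic mode decomposition. \emph{SIAM J. Appl. Dyn. Syst.} 17:380--416, 2018.
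\bibitem{LZ} G. G. Lorentz and K. L. Zeller. Degree of approximation by monotone polynomials I. \emph{J. Approx. Theory} 1:501--504, 1968.
\bibitem{BE} P. Borwein and T. Erd\'elyi. A sharp Bernstein-type inequality for exponential sums. \emph{J. Reine Angew. Math.} 476:127--141, 1996.
\bibitem{Bruck} R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. \emph{J. Funct. Anal.} 18:15--26, 1975.
\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.
\bibitem{Savare} G. Savar\'e. Weak solutions and maximal regularity for abstract evolution inequalities. \emph{Adv. Math. Sci. Appl.} 6:377--418, 1996.
\bibitem{Sendov} Bl. Sendov. Parametric approximation. \emph{Annuaire Univ. Sofia Fac. Math.} 64, 1969/70.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov. Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.} 2:29--48, 1995.
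\end{thebibliography}
\end{document}
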